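\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Io}{I_{\rm obs}}
\newcommand{\Ia}{I_{\rm aug}}

\begin{document}

\title{Limits of Squeezing: How Many Latent Labels Does EM for Mixture Proportions Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The squeezing strategies of Yu (2010a) accelerate EM for the proportions of $m$ known densities by rewriting the likelihood with $m+1$ latent labels, whose probabilities are nonnegative affine functions of the proportions. We ask how many such labels are needed to make EM overlap-free. This means that, for all full-rank data with an interior MLE, the local rate of convergence has a bound below one that depends only on $m$ and the sample size $n$. For $m=2$, squeezing is overlap-free, and for even $n$ its worst-case rate, $1-2/(1+\sqrt{n/2})$, is the best possible with three labels. For general $m$, the number required lies between constant multiples of $\sqrt m\,\varphi^m$ and $m\varphi^m$, where $\varphi$ is the golden ratio. The same exponential growth is necessary for any data augmentation scheme with an M-step of the same form. If the labels may change between iterations, the number required falls to exactly $\lceil m^2/2\rceil$.
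\end{abstract}

\noindent
{\it Keywords:} AECM; cyclic polytope; data augmentation; EM; fraction of missing information; nonnegative factorization; squeezing; upper bound theorem.

\section{Introduction}
Estimating the proportions of a mixture with known components is a basic step in the analysis of censored data (Turnbull 1976) and of nonparametric mixtures (Lindsay 1983). The EM algorithm (Dempster et al.\ 1977) handles this problem reliably, but it can be arbitrarily slow when the components overlap. One remedy is to look for less informative augmented data (Fessler and Hero 1994; Meng and van Dyk 1997). Yu (2010a) does so by ``squeezing'': the likelihood of $m$ components is rewritten as a mixture with $m+1$ latent labels that overlap less. The rate of convergence improves monotonically with the squeezing parameters, which identifies their best values when $m=2$. Yu (2010b) has parallel results for the Arimoto--Blahut algorithm. Both papers leave the best choice for larger $m$ open, and both compare squeezed algorithms only with one another.

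Here we study the best that any rewriting of this kind can do. A rewriting with $K$ labels has an M-step that is itself a mixture problem, with $K$ weighted observations in place of the original $n$. Thus $K$ measures the complexity of the M-step, and $K=n$ permits no augmentation at all. Let $K^*_m$ be the least $K$ for which every full-rank data set with an interior MLE has a rewriting whose speed is bounded below by a positive function of $m$ and $n$ alone. Our main result is that
\begin{equation}
\label{main}
c\,\sqrt m\,\varphi^m\leq K^*_m\leq C\,m\,\varphi^m,\qquad \varphi=(1+\sqrt5)/2,
\end{equation}
for absolute constants $c,C>0$. The lower bound allows the labels to depend on the data in any way. It therefore applies to every rule for choosing the squeezing parameters, and to every extension of squeezing that uses polynomially many labels. We also show that alternating between rewritings, as the AECM framework of Meng and van Dyk (1997) permits, reduces the requirement to exactly $\lceil m^2/2\rceil$ labels per step.

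The closest earlier work that we know of lies outside the EM literature. A rewriting amounts to an experiment with $K$ outcomes that is more informative than the data in the sense of Blackwell (1953). Finding one is called channel upgrading in information theory, and is related to dual quantization (Pag\`es and Wilbertz 2012). The optimal excess of mutual information has worst-case order $K^{-2/(m-1)}$ (Kartowsky and Tal 2019; Ordentlich and Tal 2021). That additive bound does not control EM, whose speed is a ratio of informations that may both be nearly singular. Gillis and Glineur (2012) study nonnegative factorizations in which one factor is confined to the span of the matrix, and connect them with nested polytopes and the upper bound theorem. We borrow this geometric viewpoint. Our matrices have full rank, so that their restriction is vacuous; it is the demand for speed that confines the labels.

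Section~2 defines the class of algorithms and shows that squeezing is optimal for two components. Section~3 proves (\ref{main}) and bounds the speed that additional labels can buy. Section~4 treats alternation. Section~5 discusses the scope of the results, and a geometric lemma is proved in the appendix.

\section{Reformulations of a Mixture Likelihood}
Let $f_i=(f_{i1},\ldots,f_{im})\neq0$ hold the values of the $m\geq 2$ component densities at observation $i$. The log-likelihood is
$$l(p)=\sum_{i=1}^n\log(f_i\cdot p),\qquad p\in\Delta,$$
where $\Delta$ is the probability simplex in $\R^m$. We write $e_1,\ldots,e_m$ for its vertices and $d=m-1$ for its dimension. A data set is {\it regular} if the $f_i$ span $\R^m$ and the MLE $\hat p$, which is then unique, has positive coordinates.

\subsection{Labels and Speed}
A {\it reformulation} with $K$ {\it labels} is a representation
\begin{equation}
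\label{reform}
f_i=\sum_{k=1}^K a_{ik}v_k,\qquad i=1,\ldots,n,
\end{equation}
where $a_{ik}\geq0$ and the $v_k$ are nonzero nonnegative vectors. Every nonnegative affine function on $\Delta$ has the form $v\cdot p$ with $v\geq0$, so (\ref{reform}) covers all label probabilities that are affine in $p$. Treating the label of each observation as missing, the E-step computes
$$w_{ik}(p)=\frac{a_{ik}\,v_k\cdot p}{f_i\cdot p},\qquad N_k(p)=\sum_{i=1}^n w_{ik}(p),$$
and the M-step maximizes
\begin{equation}
\label{Q}
Q(p')=\sum_{k=1}^K N_k\log(v_k\cdot p')
\end{equation}
over $p'\in\Delta$, with $N_k=N_k(p)$. Conventional EM uses the labels $e_1,\ldots,e_m$. Squeezing uses $v_0=(1,\ldots,1)$ and $v_j=e_j+\beta_jv_0$, with
$$a_{ij}=f_{ij}-g_i,\qquad a_{i0}=g_i-\sum_{j=1}^m(f_{ij}-g_i)\beta_j,$$
where the parameters $g_i,\beta_j\geq0$ are chosen to keep these coefficients nonnegative.

For interior $p$, and $h$ with $\sum_jh_j=0$, define the quadratic forms
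\begin{equation}
\label{info}
\Io(h;p)=\sum_i\frac{(f_i\cdot h)^2}{(f_i\cdot p)^2},\qquad
\Ia(h;p)=\sum_{i,k}\frac{a_{ik}(v_k\cdot h)^2}{(f_i\cdot p)(v_k\cdot p)}.
\end{equation}
We omit $p$ when $p=\hat p$; the forms are then the observed and augmented informations. For regular data $0\prec\Io\preceq\Ia$, and the EM map has Jacobian $I-\Ia^{-1}\Io$ at $\hat p$ (Dempster et al.\ 1977). Its local rate of convergence is therefore $1-s$, where
$$s=\min_{h\neq0}\ \Io(h)/\Ia(h)$$
is the {\it speed}. For $K,n\geq m$ put
$$\sigma(m,K,n)=\inf\,\sup\,s,$$
where the infimum is over regular data sets with at most $n$ observations, and the supremum is over their reformulations with at most $K$ labels. Then $K_m^*$ is the least $K$ such that $\sigma(m,K,n)>0$ for all $n$.

\subsection{A Geometric Description}
Fix an interior $p$, and represent observations and labels by the points $x_i,z_k\in\Delta$ with coordinates
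$$x_{ij}=\frac{f_{ij}p_j}{f_i\cdot p},\qquad z_{kj}=\frac{v_{kj}p_j}{v_k\cdot p}.$$
With $w_{ik}=w_{ik}(p)$, equation (\ref{reform}) becomes
\begin{equation}
\label{convex}
x_i=\sum_kw_{ik}z_k,\qquad w_{ik}\geq0,\qquad\sum_kw_{ik}=1.
\end{equation}
Conversely, any representation (\ref{convex}) by points $z_k\in\Delta$ comes from a reformulation: take $v_{kj}=z_{kj}/p_j$ and $a_{ik}=w_{ik}\,f_i\cdot p$. Substituting $h_j=p_ju_j$, where $u\cdot p=0$, gives
\begin{equation}
\label{geom}
\Io(h;p)=\sum_i(u\cdot x_i)^2,\qquad\Ia(h;p)=\sum_{i,k}w_{ik}(u\cdot z_k)^2.
\end{equation}
Except in Section~3.3, we take $p=\hat p$.

Two facts will be used repeatedly. First, if $w_{ik}>0$, then the support of $z_k$ is contained in that of $x_i$. Second, every list $x_1,\ldots,x_n\in\Delta$ that spans $\R^m$ represents a regular data set, whose MLE is the average $\bar x$. Indeed, $\bar x$ is positive, and the choice $f_{ij}=x_{ij}/\bar x_j$ gives $f_i\cdot\bar x=1$ and $\partial l(\bar x)/\partial p_j=n$ for all $j$.

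\subsection{Squeezing with Two Components}
For $m=2$, Yu (2010a) recommends $g_i=\min\{f_{i1},f_{i2}\}$ and
$$\beta_1=\min_{i:\,f_{i1}>f_{i2}}\frac{f_{i2}}{f_{i1}-f_{i2}},\qquad
\beta_2=\min_{i:\,f_{i2}>f_{i1}}\frac{f_{i1}}{f_{i2}-f_{i1}}.$$
We call this full squeezing.

\begin{theorem}
\label{two}
For $m=2$, full squeezing has speed at least $2/(1+\sqrt{n/2})$ on every regular data set of size $n$. If $n$ is even, then
$$\sigma(2,3,n)=\frac2{1+\sqrt{n/2}}.$$
\end{theorem}
\begin{proof}
Identify $z\in\Delta$ with the number $z_1-\hat p_1$. The observations become $t_1,\ldots,t_n$ with sum zero. Let $a=\max t_i$, $b=-\min t_i$ and $S=\sum|t_i|/2$. The vectors $v_1$ and $v_2$ are proportional to the $f_i$ with the two extreme likelihood ratios, so the labels are $0$, $a$ and $-b$. A positive $t_i$ is split between $0$ and $a$, and a negative one between $0$ and $-b$. By (\ref{geom}),
$$s=\frac{\sum t_i^2}{(a+b)S}.$$
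This equals one if $n=2$. Otherwise put $k=n/2$, rescale so that $S=1$, and let $y=(a+b)/2$. Apply the Cauchy--Schwarz inequality to the two extreme observations, and separately to the other $n-2$. This gives
$$s\geq\frac1y\left\{y^2+\frac{(1-y)^2}{k-1}\right\}=\frac{ky+1/y-2}{k-1}\geq\frac2{1+\sqrt k}.$$

For the converse, let $k=n/2$ be an integer. Up to a common scale factor, take the observations $\pm1$ once each and $\pm1/(1+\sqrt k)$ each $k-1$ times. Then $\sum|t_i|=2\sqrt k$ and $\sum t_i^2=4\sqrt k/(1+\sqrt k)$. Any reformulation has a label $\geq1$ and a label $\leq-1$. With at most three labels, at most one lies in $(-1,1)$; call it $c$, and put $c=0$ if there is none. The convex function $\phi(t)=ct+|t-c|$ satisfies $\phi(t)\leq t^2$ for $t=c$ and for $|t|\geq1$. By Jensen's inequality and the symmetry of the data,
$$\sum_{i,j}w_{ij}z_j^2\geq\sum_i\phi(t_i)=\sum_i|t_i-c|\geq\sum_i|t_i|.$$
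Hence $s\leq2/(1+\sqrt k)$.
\end{proof}

\section{Overlap-Free Reformulations and the Golden Ratio}
With more components, the points $x_i$ can lie close to a section of $\Delta$ of intermediate dimension. A fast reformulation must keep most of its weight close to that section, and its labels cannot leave $\Delta$. This forces it to place labels near every vertex of the section.

\subsection{Sections of the Simplex}
The upper bound theorem (McMullen 1970) states that a $k$-dimensional polytope with at most $m$ facets has at most
$$\mu(m,k)=\binom{m-\lceil k/2\rceil}{\lfloor k/2\rfloor}+\binom{m-\lfloor k/2\rfloor-1}{\lceil k/2\rceil-1}$$
vertices, where $\mu(m,0)=1$. For $2\leq k<m$, equality holds for the polar of a cyclic polytope, which is simple and has $m$ facets. Define
$$\mu_r=\mu(m,d-r),\qquad L_m=\max_{1\leq r\leq d}(r+1)\mu_r,\qquad U_m=\sum_{r=0}^d(r+1)\mu_r.$$
The sum $\sum_j\binom{m-j}j$ is a Fibonacci number, of order $\varphi^m$. By Stirling's formula its largest term has order $\varphi^m/\sqrt m$ and occurs at $j\sim(5-\sqrt5)m/10$. This corresponds to $r\sim m/\sqrt5$, and hence
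\begin{equation}
\label{orders}
\max_r\mu_r\asymp\varphi^m/\sqrt m,\qquad L_m\asymp\sqrt m\,\varphi^m,\qquad U_m=O(m\varphi^m).
\end{equation}

\begin{lemma}
\label{section}
For $1\leq r\leq d$ there are points $b_1,\ldots,b_{\mu_r}\in\Delta$ that span a subspace $W$ of dimension $m-r$ and have distinct supports $S_1,\ldots,S_{\mu_r}$, each of size $r+1$. Moreover, every vector in $W$ supported in $S_\alpha$ is a multiple of $b_\alpha$.
\end{lemma}
\begin{proof}
Let $k=d-r$. If $k\geq2$, write the polar of a cyclic polytope as $\{t\in\R^k:\lambda_j(t)\geq0,\ 1\leq j\leq m\}$ with $\lambda_j$ affine. As it is bounded, the $\lambda_j$ can be scaled to sum to one. If $k=1$, use $(1+t)/m$, $(1-t)/m$ and $m-2$ copies of $1/m$. If $k=0$, use $m$ copies of $1/m$. Let the $b_\alpha$ be the images of the vertices under $(\lambda_1,\ldots,\lambda_m)$. They span a space $W$ of dimension $k+1$. Exactly $k$ coordinates vanish at $b_\alpha$, and these are independent linear functionals on $W$. The assertions follow.
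\end{proof}

\subsection{The Lower Bound}
Trivially $\sigma(m,K,K)=1$, since each observation can serve as its own label. When $K<L_m$, allowing $m$ more observations removes every guarantee.

\begin{theorem}
\label{lower}
Let $K\geq m$.
\begin{itemize}
\item[(i)] If $K<L_m$, then $\sigma(m,K,K+m)=0$.
\item[(ii)] If $q=\lfloor K/L_m\rfloor\geq1$, then $\sigma(m,K,n)\leq16m^2K\,(2L_m/n)^{1/(2q)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $r$ with $(r+1)\mu_r=L_m$ and apply Lemma~\ref{section}. Let $\Pi:\R^m\to\R^r$ be linear with kernel $W$. The vectors that are supported in $S_\alpha$ and sum to zero form an $r$-dimensional space meeting $W$ only at the origin. So $\Pi$ maps this space bijectively onto $\R^r$; let $J_\alpha$ be the inverse. The points of $\Delta$ whose support is a proper subset of some $S_\alpha$ form a compact set disjoint from $W$. Hence there is a $\gamma>0$ such that
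\begin{equation}
\label{gamma}
|\Pi z|\geq\gamma\quad\text{whenever }z\in\Delta\text{ and }{\rm supp}(z)\subsetneq S_\alpha\text{ for some }\alpha.
\end{equation}

{\it The data.} Let $y_0,\ldots,y_r$ be the vertices of a regular simplex circumscribed about the unit ball of $\R^r$. Thus $\sum_jy_j=0$, $|y_j|=r$, and $\max_j\theta\cdot y_j\geq1$ for every unit vector $\theta$. Fix integers $R\geq2$, $q\geq0$ and $1\leq\nu\leq\mu_r$. Take $R^{2(q-t)}$ copies of each point
\begin{equation}
\label{data}
b_\alpha+\epsilon R^tJ_\alpha y_j,\qquad1\leq\alpha\leq\nu,\quad0\leq t\leq q,\quad0\leq j\leq r.
\end{equation}
Here $\epsilon>0$ is so small that these points lie in $\Delta$ with supports $S_\alpha$, and $\gamma/\epsilon\geq R^{q+1}$. If $b_1,\ldots,b_\nu$ do not span $W$, add at most $m-r-1$ other points $b_\alpha$ as observations to complete a spanning set. The resulting list spans $\R^m$, so it is a regular data set. It satisfies $\Pi\hat p=0$ and
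\begin{equation}
\label{obs}
\sum_i|\Pi x_i/\epsilon|^2=\nu(q+1)(r+1)r^2R^{2q}.
\end{equation}

{\it The labels.} Consider any reformulation with at most $K$ labels, and put $\zeta_k=\Pi z_k/\epsilon$. For $1\leq\alpha\leq\nu$ and $0\leq t\leq q$, let cell $(\alpha,t)$ consist of the labels with support exactly $S_\alpha$ and
\begin{equation}
\label{shell}
R^t/2\leq|\zeta_k|<R^{t+1}/2.
\end{equation}
Call a cell thin if it has at most $r$ labels. The cells are disjoint, so at most $K/(r+1)$ of them are not thin.

Suppose $(\alpha,t)$ is thin. Any $r$ vectors in $\R^r$ lie in a closed half-space through the origin, so some unit vector $\theta$ has $\theta\cdot\zeta_k\leq0$ throughout the cell. Choose $j$ with $\theta\cdot y_j\geq1$, and let $x_i$ be any copy of the point (\ref{data}) indexed by $(\alpha,t,j)$. By (\ref{convex}),
$$\sum_kw_{ik}\,\theta\cdot\zeta_k\geq R^t.$$
Labels with $|\zeta_k|<R^t/2$ contribute at most $R^t/2$ to this sum. A label with $w_{ik}>0$ that satisfies (\ref{shell}) has support exactly $S_\alpha$, by (\ref{gamma}). It therefore belongs to the cell, and its contribution is nonpositive. The remaining labels have $|\zeta_k|\geq R^{t+1}/2$ and must contribute at least $R^t/2$. Thus
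$$\sum_kw_{ik}|\zeta_k|^2\geq R^{2t+1}/4.$$
Counting copies, each thin cell contributes at least $R^{2q+1}/4$ to $\sum_{i,k}w_{ik}|\zeta_k|^2$, and different cells use different observations.

{\it The speed.} Each row $u$ of $\Pi$ satisfies $u\cdot\hat p=0$. Sum the inequality $s\Ia\leq\Io$ over these rows, using (\ref{geom}) and (\ref{obs}). If a fraction $\tau>0$ of the $\nu(q+1)$ cells is thin, we obtain
\begin{equation}
\label{key}
s\leq\frac{4r^2(r+1)}{\tau R}.
\end{equation}

For (i), take $q=0$ and $\nu=\lfloor K/(r+1)\rfloor+1\leq\mu_r$. Then $\tau\geq1/\nu$, and there are at most $\nu(r+1)+m-r-1\leq K+m$ observations. Let $R\to\infty$.

For (ii), take $\nu=\mu_r$ and $R=\lfloor(n/(2L_m))^{1/(2q)}\rfloor$. The claimed bound is trivial if $R<2$. Otherwise there are at most $2L_mR^{2q}\leq n$ observations. Since $K<(q+1)L_m$, some cell is thin, and (\ref{key}) gives $s\leq4r^2(q+1)L_m/R\leq8m^2K/R$. The claim follows because $\lfloor x\rfloor\geq x/2$ for $x\geq1$.
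\end{proof}

{\bf Remark.} The zero entries in (\ref{data}) are not essential. For fixed $n$ and $K$, the weights and labels in (\ref{convex}) range over a compact set, and the inequality $s\Ia\preceq\Io$ passes to limits. So the best speed is an upper semicontinuous function of the spanning list $(x_i)$. For any $\delta>0$, the lists whose best speed is below $\delta$ therefore form a relatively open set. In case (i) this set is nonempty, and so includes data with all $f_{ij}>0$.

\subsection{The Upper Bound}
We now show that the base $\varphi$ cannot be increased. The main tool, proved in Appendix~A, cuts a simplex down to bounded size while creating few vertices. Let $B$ denote the closed unit ball of $\R^d$.

\begin{lemma}
\label{cut}
There is a constant $C_m$ such that, for every $d$-dimensional simplex $D\subset\R^d$ containing the origin, some polytope $P$ with at most $U_m$ vertices satisfies
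$$D\cap B\subset P\subset D\cap C_mB.$$
\end{lemma}

The labels can be built from any interior pilot value, such as the uniform vector, at a cost that depends on its distance from $\hat p$.

\begin{theorem}
\label{upper}
Given a regular data set of size $n$, an interior point $p$ and an integer $q\geq1$, the construction below yields a reformulation with at most $qU_m$ labels and speed
$$s\geq\frac{n^{-1/q}}{mC_m^2\kappa^2},\qquad\text{where}\quad\kappa=\frac{\max_j\hat p_j/p_j}{\min_j\hat p_j/p_j}.$$
In particular, $\sigma(m,qU_m,n)\geq n^{-1/q}/(mC_m^2)$.
\end{theorem}
\begin{proof}
Form the points $x_i$ at $p$. Identify the affine hull of $\Delta$ with $\R^d$ in such a way that $p$ is the origin and $\sum_ix_ix_i^\top=nI$. This is possible because the $x_i$ affinely span it. In these coordinates $|x_i|\leq\sqrt n$ and $\sum_i|x_i|^2=nd$.

Put $\rho=n^{1/(2q)}$. After rescaling, Lemma~\ref{cut} gives polytopes $P_1,\ldots,P_q$, each with at most $U_m$ vertices, such that
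$$\Delta\cap\rho^tB\subset P_t\subset\Delta\cap C_m\rho^tB.$$
Use all their vertices as labels. For each $i$, take the least $t\geq1$ with $|x_i|\leq\rho^t$, and write $x_i$ as a convex combination of the vertices of $P_t$. Since $\rho^t\leq\rho\max\{1,|x_i|\}$,
$$\sum_{i,k}w_{ik}|z_k|^2\leq C_m^2\rho^2\sum_i(1+|x_i|^2)=nmC_m^2\,n^{1/q}.$$
The functions $z\mapsto u\cdot z$ in (\ref{geom}) are the linear functionals in these coordinates, and those of unit norm have $\Io(h;p)=n$. Hence $\Ia(h;p)\leq mC_m^2n^{1/q}\Io(h;p)$ for all $h$.

Finally, if $c_1p\leq\hat p\leq c_2p$ coordinatewise, then (\ref{info}) gives $\Io(h)\geq\Io(h;p)/c_2^2$ and $\Ia(h)\leq\Ia(h;p)/c_1^2$. This proves the bound on $s$. Taking $p=\hat p$ proves the bound on $\sigma$.
\end{proof}

Theorems~\ref{lower} and \ref{upper} give $L_m\leq K_m^*\leq U_m$, and (\ref{main}) follows from (\ref{orders}).

They also show that, for fixed $m$, order $\log n$ labels are necessary and sufficient to keep the speed bounded away from zero as $n\to\infty$. For sufficiency take $q=\lceil\log n\rceil$ in Theorem~\ref{upper}. For necessity take $\nu=\mu_r$ and $q+1=\lceil2K/L_m\rceil$ in (\ref{key}), so that $\tau\geq1/2$ and $s\leq8m^3/R$. If $\sigma(m,K,n)\geq s_0$, then the data set with $R=\lfloor8m^3/s_0\rfloor+1$ must have more than $n$ observations. Thus $n<2L_mR^{2q}$, and
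$$K\geq\frac{L_m\log\{n/(2L_m)\}}{4\log R}.$$

\subsection{General Augmentation Schemes}
One might hope to do better by giving each observation several labels, or by augmenting all observations jointly. Suppose the complete-data likelihood is proportional to $\prod_{k=1}^K(v_k\cdot p)^{M_k}$, where the $M_k$ are arbitrary nonnegative statistics with finite conditional means. The E-step at $\hat p$ again produces a function $Q$ of the form (\ref{Q}), and Jensen's inequality gives
\begin{equation}
\label{minor}
l(p)-l(\hat p)\geq Q(p)-Q(\hat p)\quad\text{for all interior }p.
\end{equation}
The augmented information is $\Ia(h)=\sum_kN_k(v_k\cdot h)^2/(v_k\cdot\hat p)^2$. Inequality (\ref{minor}) alone forces $K$ to have order at least $\varphi^m/\sqrt m$.

\begin{theorem}
\label{general}
Let $1\leq K<\max_{1\leq r\leq d}\mu_r$ and $\delta>0$. There is a regular data set with at most $L_m$ observations that has the following property. Whenever a function (\ref{Q}), with $N_k\geq0$ and nonzero $v_k\geq0$, satisfies (\ref{minor}), we have $\Io(h)\leq\delta\Ia(h)$ for some $h\neq0$.
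\end{theorem}
\begin{proof}
Choose $r$ with $\mu_r>K$, so that $r<d$. Use the data (\ref{data}) for this $r$, with $q=0$ and $\nu=\mu_r$. Some $S_\alpha$ is not the support of any $v_k$. Let $N$ be the sum of the $N_k$ over those $v_k$ that are supported in $S_\alpha$.

Let $p$ have coordinates $\eta$ on $S_\alpha$, with the remaining mass spread equally over the other indices. As $\eta\downarrow0$,
$$l(p)=(r+1)\log\eta+O(1),\qquad Q(p)=N\log\eta+O(1).$$
So (\ref{minor}) forces $N\geq r+1$. By (\ref{gamma}), $\sum_kN_k|\Pi z_k|^2\geq(r+1)\gamma^2$, whereas $\sum_i|\Pi x_i|^2=\mu_r(r+1)r^2\epsilon^2$. Some row of $\Pi$ therefore gives a direction $h$ with $\Io(h)\leq\mu_rr^2\epsilon^2\gamma^{-2}\Ia(h)$. Take $\epsilon$ small.
\end{proof}

\section{Alternating between Reformulations}
Now let the reformulation change from one iteration to the next. We measure performance by the number of steps needed, near $\hat p$, to halve the {\it deficit} $l(\hat p)-l(p)$. For the lower bound we also admit the other two moves of the cocktail algorithm of Yu (2010a). An exchange step alters only two coordinates of $p$, and a vertex direction step replaces $p$ by $(1-\delta)p+\delta e_j$. Any indices and step lengths may be used, provided that $l$ does not decrease.

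\begin{theorem}
\label{alt}
\begin{itemize}
\item[(i)] Every regular data set of size $n$ has $m-1$ reformulations, each with at most $\lceil m^2/2\rceil$ labels, such that $2(n+m^2)$ cycles through their EM steps halve the deficit from every start sufficiently close to $\hat p$.
\item[(ii)] Let $m\geq3$ and let $T$ be a positive integer. There is a regular data set of size $\lceil m^2/2\rceil$, with starts arbitrarily close to $\hat p$, from which no sequence of $T$ EM steps, each using fewer than $\lceil m^2/2\rceil$ labels, halves the deficit. If $m\geq4$, this remains true when exchange and vertex direction steps are allowed among the $T$ steps.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $h_1,\ldots,h_d$ be orthonormal for $\Io$. Fix $j$, and let $u$ correspond to $h_j$ as in (\ref{geom}). Since $\sum_i(u\cdot x_i)^2=1$, all observations lie in the polytope $\{z\in\Delta:|u\cdot z|\leq1\}$. Its vertices are the labels of the $j$th reformulation, which therefore has $\Ia(h_j)\leq n$.

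Suppose $a$ coordinates of $u$ exceed $1$ and $b$ are below $-1$. A vertex of the polytope is either one of the other $m-a-b$ vertices of $\Delta$, or a point where an edge of $\Delta$ crosses $u\cdot z=\pm1$. The number of labels is thus at most
$$m-a-b+a(m-a)+b(m-b)\leq m+2\lfloor(m-1)^2/4\rfloor=\lceil m^2/2\rceil.$$

The rest is a standard argument for successive corrections (Xu 1992). In the basis $h_1,\ldots,h_d$, step $j$ has Jacobian $I-A_j$, where $A_j$ is symmetric, $0\prec A_j\preceq I$ and $h_j^\top A_j^{-1}h_j\leq n$. Given $\xi_0$, put $\xi_j=(I-A_j)\xi_{j-1}$, $\delta_j=\xi_{j-1}^\top A_j\xi_{j-1}$ and $\delta=\sum_j\delta_j$. Then
$$|\xi_j-\xi_{j-1}|^2\leq\delta_j\leq|\xi_{j-1}|^2-|\xi_j|^2,\qquad(h_j^\top\xi_{j-1})^2\leq n\delta_j,$$
the last by the Cauchy--Schwarz inequality. Hence $|\xi_{j-1}-\xi_0|^2\leq d\delta$, and
$$|\xi_0|^2=\sum_j(h_j^\top\xi_0)^2\leq\sum_j2(n\delta_j+d\delta)\leq2(n+m^2)\left(|\xi_0|^2-|\xi_d|^2\right).$$
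So $2(n+m^2)$ linearized cycles multiply the squared norm by at most $e^{-1}<1/2$. The claim follows because the deficit is asymptotic to $\Io(p-\hat p)/2$ as $p\to\hat p$.

(ii) Let $u$ have $\lfloor m/2\rfloor$ coordinates equal to $1$ and as many equal to $-1$. If $m$ is odd, let the remaining coordinate, indexed by $o$, be zero. For $0<\epsilon<1/2$ take the observations
\begin{equation}
\label{pairs}
\frac{1\pm\epsilon}2e_a+\frac{1\mp\epsilon}2e_b\qquad(u_a=1,\ u_b=-1).
\end{equation}
If $m$ is odd, add $e_o$ and the points $(1-\epsilon)e_o+\epsilon e_j$, $j\neq o$. This is a regular data set with $n=\lceil m^2/2\rceil$ and $u\cdot\hat p=0$.

Consider a reformulation, with identical points $z_k$ merged. We claim that if it has fewer than $n$ labels, then
\begin{equation}
\label{heavy}
w_{ik}(\hat p)\geq\epsilon\quad\text{for some }i\text{ and some label }z_k=e_j\text{ with }u_j\neq0.
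\end{equation}
Suppose (\ref{heavy}) fails. The observation on the edge $[e_a,e_b]$ with $u\cdot x_i=\epsilon$ then needs a label inside that edge with $u\cdot z>0$. The other observation on that edge needs one with $u\cdot z<0$. If $m$ is odd, each edge $[e_o,e_j]$ needs a label inside it as well, and $e_o$ must be a label. This makes $n$ labels, proving the claim.

Write $p_j=\hat p_j(1+\theta_j)$ and $\psi(t)=t-\log(1+t)$. Since $\sum_ix_i\cdot\theta=n\hat p\cdot\theta=0$, the deficit is $\sum_i\psi(x_i\cdot\theta)$. Start at $\theta=\eta u$, where $\eta>0$ is any sufficiently small number. Constants implied by $O(\cdot)$ below depend only on $m$. The initial deficit is $O(\epsilon^2\eta^2)$, so by monotonicity every iterate has $x_i\cdot\theta=O(\epsilon\eta)$ for all $i$. Adding and subtracting the two points (\ref{pairs}) gives $\theta_a+\theta_b=O(\epsilon\eta)$ and $\theta_a-\theta_b=O(\eta)$. For odd $m$ we also have $\theta_o=O(\epsilon\eta)$. Hence every iterate satisfies
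\begin{equation}
\label{line}
\theta=\lambda u+O(\epsilon\eta),\qquad\text{where }\lambda=u\cdot\theta/|u|^2=O(\eta).
\end{equation}
A direct calculation shows that $u$ is an eigenvector of $G=\sum_ix_ix_i^\top$, so $\theta^\top G\theta\geq\lambda^2u^\top Gu$. The deficit equals $\{1+O(\eta)\}\theta^\top G\theta/2$. To halve it, $\lambda$ must therefore fall from $\eta$ to at most $0.8\eta$.

Consider an EM step from $p$ to $p'$, and put $t_k=v_k\cdot p/v_k\cdot p'-1$. Since $p'$ maximizes $Q$, the derivative of $Q$ from $p'$ toward $p$ is nonpositive; that is, $\sum_kN_kt_k\leq0$. By (\ref{line}), the label in (\ref{heavy}) has $N_k(p)\geq\epsilon/2$. Thus
$$l(p')-l(p)\geq Q(p')-Q(p)\geq\sum_kN_k\psi(t_k)\geq\frac\epsilon2\,\psi(p_j/p_j'-1).$$
The left side is $O(\epsilon^2\eta^2)$, so $\theta_j$ changes by $O(\sqrt\epsilon\,\eta)$. By (\ref{line}), so does $\lambda$.

Now let $m\geq4$. An exchange step fixes some $\theta_j$ with $u_j\neq0$. A vertex direction step fixes $(1+\theta_a)/(1+\theta_b)$ for some $a,b$ with $u_a=1$ and $u_b=-1$. In either case (\ref{line}) shows that $\lambda$ changes by $O(\epsilon\eta)$. Halving the deficit therefore takes at least a constant multiple of $\epsilon^{-1/2}$ steps, which exceeds $T$ for small $\epsilon$.
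\end{proof}

Since regular data always need at least $m$ labels, the threshold $\lceil m^2/2\rceil$ is exact for $m=2$ as well. For $m\geq3$ it exceeds $m+1$. So the overlap-free behavior in Theorem~\ref{two} is lost already with three components, even if the squeezing parameters are chosen afresh at every iteration. Table~1 compares the counts.

\begin{table}
\caption{Labels used by squeezing, and labels needed for overlap-free convergence.}
\begin{center}
\begin{tabular}{rrrrr}
\hline
 & & & \multicolumn{2}{c}{Single reformulation}\\
$m$ & Squeezing & Alternating & at least $L_m$ & at most $U_m$\\
\hline
5 & 6 & 13 & 15 & 45\\
10 & 11 & 50 & 210 & 1020\\
20 & 21 & 200 & 40040 & 253610\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Discussion}
The results support two choices made in the cocktail algorithm. Squeezing is applied there to two components at a time, where it is minimax, and several kinds of steps are alternated, a device that can save exponentially many labels. They also set a limit. In the worst case, no single reformulation of polynomial size removes the effect of overlap, and for $m\geq4$ neither does any combination of squeezed EM, exchange and vertex direction steps.

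The lower bounds concern general mixtures, and we make no claim about the special zero-one matrices that arise from univariate censoring. They use the nonnegativity of the labels, so they do not cover surrogate functions that are valid only on part of $\Delta$. Nor do they cover conditional maximization along arbitrary data-dependent lines, such as conjugate directions (compare Sexton and Swensen 2000). The constructions serve to locate the thresholds rather than as practical algorithms. The one in Theorem~\ref{alt} uses $\hat p$, and our proof gives no explicit value for $C_m$.

A factor of order $\sqrt m$ separates the two sides of (\ref{main}). The lower bound $L_m$ is not always exact: $L_3=4$, whereas Theorem~\ref{alt} implies $K_3^*\geq5$. The correct power of $m$ remains open.

\appendix
\section*{Appendix A: Cutting a Simplex with Few Vertices}
We intersect $D$ with a second simplex whose widths have very different orders of magnitude. This confines the vertices of the intersection to a short list of flats, and the upper bound theorem can be applied within each flat.

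\begin{proof}[Proof of Lemma~\ref{cut}]
Suppose that for each integer $\nu\geq1$ the assertion fails with constant $\nu$ for some simplex $D_\nu$. Number the vertices of each $D_\nu$, so that the faces are indexed by a fixed finite set. Pass to a subsequence along which the affine hull of each face either moves off to infinity or converges to a flat of the same dimension. Convergence here means that the point nearest the origin and an orthonormal frame both converge. Let $\mathcal A$ be the finite set of limit flats.

Choose linear coordinates $\xi_1,\ldots,\xi_d$ such that, for every $r$, each $r$-dimensional $A\in\mathcal A$ is parameterized by $\xi_1,\ldots,\xi_r$. A generic choice will do, since only finitely many determinants must be nonzero. For $\lambda>1$ put $y_j=\xi_j/\lambda^j$, and define the simplex
$$T=\left\{y_1\geq-1,\ \ldots,\ y_d\geq-1,\ \ y_1+\cdots+y_d\leq1\right\}.$$
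Its facet hyperplanes are $H_0=\{\sum_jy_j=1\}$ and $H_j=\{y_j=-1\}$, $1\leq j\leq d$. On $T$ we have $|y_j|\leq d$ for all $j$.

Let $A\in\mathcal A$ have dimension $r$, and let $j>r$. On $A$ there is a relation $\xi_j=c_0+\sum_{i\leq r}c_i\xi_i$, whose coefficients do not depend on $\lambda$. Hence on $A\cap T$,
$$|y_j|=\Big|c_0\lambda^{-j}+\sum_{i\leq r}c_i\lambda^{i-j}y_i\Big|\leq\frac1\lambda\Big(|c_0|+d\sum_{1\leq i\leq r}|c_i|\Big).$$
Fix $\lambda$ so large that $B\subset T$ and all these bounds are below one. Then each $r$-dimensional flat in $\mathcal A$ misses the facets $T\cap H_j$ with $j>r$. These facets are compact, so for large $\nu$ in the subsequence each $r$-dimensional face of $D_\nu$ misses them too. Fix such a $\nu$ with $T\subset\nu B$, and write $D=D_\nu$ and $P=D\cap T$. Then $D\cap B\subset P\subset D\cap\nu B$.

It remains to count the vertices of $P$. Let $z$ be one, and let $G$ be the face of $D$ that has $z$ in its relative interior, with $\dim G=r$. Since $z$ is a vertex, there are $r$ facet hyperplanes of $T$ whose intersection $E$ meets the affine hull of $G$ only at $z$. By the previous paragraph they are among $H_0,\ldots,H_r$. So for each $r$ there are at most $r+1$ possibilities for $E$, each of dimension $d-r$; when $r=0$, $E=\R^d$.

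As $\{z\}=G\cap E$, the point $z$ is a vertex of $D\cap E$. The $d-r$ affine functions defining the facets of $D$ that contain $G$ form a coordinate system on $E$. Making them all slightly positive shows that $E$ meets the interior of $D$. Thus $D\cap E$ has dimension $d-r$ and at most $m$ facets, and so has at most $\mu_r$ vertices. Altogether $P$ has at most $\sum_{r=0}^d(r+1)\mu_r=U_m$ vertices, contradicting the choice of $D_\nu$.
\end{proof}

\section*{References}
\begin{description}
\item Blackwell, D. (1953). Equivalent comparisons of experiments. {\it Ann. Math. Statist.} 24, 265--272.
\item Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. {\it J. Roy. Statist. Soc. B} 39, 1--38.
\item Fessler, J. A. and Hero, A. O. (1994). Space-alternating generalized expectation-maximization algorithm. {\it IEEE Trans. Signal Process.} 42, 2664--2677.
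\item Gillis, N. and Glineur, F. (2012). On the geometric interpretation of the nonnegative rank. {\it Linear Algebra Appl.} 437, 2685--2712.
\item Kartowsky, A. and Tal, I. (2019). Greedy-merge degrading has optimal power-law. {\it IEEE Trans. Inform. Theory} 65, 917--934.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. {\it Ann. Statist.} 11, 86--94.
\item McMullen, P. (1970). The maximum numbers of faces of a convex polytope. {\it Mathematika} 17, 179--184.
\item Meng, X.-L. and van Dyk, D. A. (1997). The EM algorithm: an old folk-song sung to a fast new tune. {\it J. Roy. Statist. Soc. B} 59, 511--567.
\item Ordentlich, O. and Tal, I. (2021). An upgrading algorithm with optimal power law. {\it IEEE Trans. Inform. Theory} 67; arXiv:2004.00869.
\item Pag\`es, G. and Wilbertz, B. (2012). Intrinsic stationarity for vector quantization: foundation of dual quantization. {\it SIAM J. Numer. Anal.} 50, 747--780.
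\item Sexton, J. and Swensen, A. R. (2000). ECM algorithms that converge at the rate of EM. {\it Biometrika} 87, 651--662.
\item Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. {\it J. Roy. Statist. Soc. B} 38, 290--295.
\item Xu, J. (1992). Iterative methods by space decomposition and subspace correction. {\it SIAM Rev.} 34, 581--613.
\item Yu, Y. (2010a). Improved EM for mixture proportions with applications to nonparametric ML estimation for censored data. arXiv:1002.3640.
\item Yu, Y. (2010b). Squeezing the Arimoto--Blahut algorithm for faster convergence. {\it IEEE Trans. Inform. Theory} 56; arXiv:0906.3849.
\end{description}

\end{document}
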